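# What a little rotation buys: a sharp sample threshold for 2-sparse parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many samples a two-layer ReLU network needs to learn 2-sparse parity in $d$ dimensions when each node may rotate by at most an angle $\rho$ from its random initialization. The answer is $\pi d/(2\rho^2)$, with the constant exact and only polynomial width, in two settings. The first is margin maximization, for $\rho$ between $d^{-1/2+\varepsilon}$ and $d^{-\varepsilon}$. Above the threshold, every network with nearly maximal margin has vanishing test error; below it, some such network has test error tending to one. The second is gradient flow on the directions of tied ReLU pairs, for $\rho\le d^{-1/3-\varepsilon}$. Its training error vanishes on both sides of the threshold, while its test error jumps from $1/2$ to $0$. The maximum margin and the limiting predictor are found in closed form.

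## 1 Introduction

This work concerns networks whose nodes rotate little, a regime singled out by Telgarsky (2022). On 2-sparse parity, that paper gives two very different guarantees. Near initialization, polynomial width and about $d^2$ samples suffice, as for kernel methods. With rotation forbidden and only norms trained, about $d$ samples suffice, but the width must be so large that good directions are present from the start.

Neither guarantee treats the amount of rotation as a resource. Suppose the width is moderate and each node may turn by a small angle $\rho$. How many samples does that save?

The difficulty is that rotation has two competing uses. A node can turn towards the two relevant coordinates, which gains margin of order $\rho^2$ on all inputs. It can instead turn along its own sampling noise, which gains margin of order $\rho\sqrt{d/n}$ on the $n$ training inputs only. This competition can be resolved exactly, and the outcome changes at
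$$n=\frac{\pi}{2}\cdot\frac{d}{\rho^2}.$$
There are two main results.

1. **Section 2: maximum margins with low rotation.** Norms and output signs are unrestricted.
   - (a) Theorem 2.1 gives the best margin and the predictor of every network that nearly attains it.
   - (b) Nearly maximal margin forces vanishing test error exactly when $n\rho^2/d$ tends to a limit above $\pi/2$. As $\rho$ varies, this threshold takes every exponent strictly between those of $d$ and $d^2$.

2. **Section 3: gradient flow with low rotation.** Only directions are trained, and ReLUs are tied in antipodal pairs.
   - (a) Theorem 3.1 follows the whole trajectory. After polylogarithmic time, almost all training examples have the margin found in Theorem 2.1.
   - (b) The test error tends to $1/2$ below the same threshold and to $0$ above it.

| Reference | Method | Rotation | Width | Samples |
|---|---|---|---|---|
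| Ji and Telgarsky (2020) | SGD | kernel regime | $\mathrm{poly}(d)$ | $d^2$ |
| Telgarsky (2022) | flow on norms | $0$ | $d^{O(d)}$ | $d$ |
| Glasgow (2024) | SGD | unrestricted | $\mathrm{polylog}(d)$ | $d$ |
| Theorem 2.1 | maximum margin | $\rho$ | $\mathrm{poly}(d)$ | $\pi d/(2\rho^2)$ |
| Theorem 3.1 | flow on directions | $\rho$ | $\mathrm{poly}(d)$ | $\pi d/(2\rho^2)$ |

*Table 1: Learning 2-sparse parity. The first three sample sizes are upper bounds up to logarithmic factors. The last two are sharp thresholds.*

Related work and notation come next. Section 4 lists what remains open, and the appendices contain all proofs.

### 1.1 Further related work

**Margin maximization.** Wei et al. (2019) separated kernels from maximum margin networks on a variant of this problem, and Chizat and Bach (2020) connected maximum margins to gradient flow. Exact margin asymptotics are known for fixed features when $n$ is proportional to $d$ (Montanari et al., 2019; Liang and Sur, 2022). The closest result to Theorem 2.1 is due to Glasgow et al. (2023), who found a signal-to-noise threshold above which nearly maximal margins imply generalization on XOR data. The strategy of extracting structure from near-optimality is theirs. Their setting has $d\gg n$ and free rotation, whereas here $n\gg d$ and rotation controls the transition.

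**Feature learning.** Glasgow (2024) showed that unrestricted SGD needs only $d\,\mathrm{polylog}(d)$ samples. The present results quantify what is lost by restricting rotation. Edelman et al. (2023) trade width against samples using sparse initialization. Bai and Lee (2020) improve on kernel bounds with small weight motion by randomizing signs to suppress the linear Taylor term; here that term is kept, and it is responsible for the threshold. Ba et al. (2022) and Moniri et al. (2024) study how the size of a single gradient step affects the features.

**Techniques.** Memorization by one gradient step appears in Daniely (2020). The single-node problem below is an instance of the "hard case" of the trust region problem (Moré and Sorensen, 1983). The use of random coefficients to control characteristic functions at high frequency follows Klartag and Sodin (2012).

### 1.2 Notation

**Data.** The input $x$ is uniform on $\{\pm1\}^d$, and $y=x_1x_2$. Population and sample averages are $P$ and $P_n$. For functions, $\|f\|_p$ is the $L^p(P)$ norm. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. The test error is $\mathrm{err}(f)=\Pr[yf(x)\le0]$.

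**Networks and margins.** The initial directions $u_1,\dots,u_m$ are independent and uniform on the unit sphere. With $\sigma(z)=\max\{z,0\}$, the class $\mathcal N_\rho$ consists of the networks
$$f(x)=\sum_{j=1}^m\alpha_js_j\,\sigma(v_j\cdot x),\qquad \|v_j\|=1,\quad \|v_j-u_j\|\le\rho,$$
where $\alpha$ is a probability vector and $s_j\in\{\pm1\}$. Distance and angle agree to first order, so up to scaling these are the networks whose nodes have rotated by at most $\rho$. Write $h_j=v_j-u_j$ and
$$\gamma(f)=\min_iy_if(x_i),\qquad \gamma_\rho=\max_{f\in\mathcal N_\rho}\gamma(f).$$
For unit-norm inputs and balanced layers, the margin of Telgarsky (2022) is $\gamma(f)/(2\sqrt d)$.

**Asymptotics.** Throughout, $\varepsilon,\theta>0$ are fixed, $d\to\infty$, and
$$d^{-1/2+\varepsilon}\le\rho\le d^{-\varepsilon},\qquad n=\lceil\theta d/\rho^2\rceil,\qquad d^5\le m\le\exp(d^{o(1)}).$$
Put $c=1/\sqrt{2\pi}$, $L=\ln m$ and $R=\rho\sqrt d\ge d^\varepsilon$. Then $\sqrt{d/n}\asymp\rho$ and $n^{-1/2}\asymp\rho^2/R$. The symbol $\tilde O$ hides powers of $L$, and $\tilde o(a)$ means $O(ad^{-\delta})$ for some fixed $\delta>0$. Constants may depend on $\varepsilon$ and $\theta$. Error terms are uniform over nodes, networks and times.

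## 2 Maximum margins with low rotation

Define
$$\Gamma=\begin{cases}\dfrac1{2\sqrt\theta},&\theta\le\pi/2,\\[2mm] \dfrac1{\sqrt{8\pi}}\Big(1+\dfrac\pi{2\theta}\Big),&\theta>\pi/2.\end{cases}$$

**Theorem 2.1.** *Fix any sequence $\eta\to0$. With probability $1-o(1)$, the following hold.*

1. *The maximum margin is $\gamma_\rho=(\Gamma+o(1))\rho^2$.*
2. *Every $f\in\mathcal N_\rho$ with $\gamma(f)\ge(1-\eta)\gamma_\rho$ satisfies*
$$\Big\|\frac f{\gamma_\rho}-\frac{(2\theta-\pi)_+}{2\theta+\pi}\,y\Big\|_1=o(1).$$
*In particular, if $\theta>\pi/2$, every such $f$ has $\mathrm{err}(f)=o(1)$.*
3. *If $\theta\le\pi/2$, some $f\in\mathcal N_\rho$ has $\gamma(f)=(1-o(1))\gamma_\rho$ and $\mathrm{err}(f)=1-o(1)$.*

The class $\mathcal N_\rho$ has Rademacher complexity of the same order $\rho^2$ as its best margin. Standard margin bounds therefore cannot give vanishing error at any fixed $\theta$.

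The theorem also bears on a question of Telgarsky (2022): could naturally low rotation replace the artificial constraint in that paper's global margin theorem? The unrestricted maximum margin is at least $1/\sqrt8$, whereas $\gamma_\rho\to0$. So at the widths and rotations considered here, no training method reaches a constant fraction of the global margin. Generalization, however, needs much less.

The proof is in Appendix B and has three steps.

1. *One node.* The linear part of the ReLU contributes negligibly to a network with positive margin. For the remaining part,
$$\tfrac12P_n\big[y|v_j\cdot x|\big]\approx G_j\cdot h_j+c\,h_{j1}h_{j2},$$
where $G_j$ is a noise vector of length about $\rho/(2\sqrt\theta)$. Spending a fraction $\tau$ of $\|h_j\|^2$ on the relevant coordinates yields average margin $(S(\tau)+N(\tau))\rho^2$, where
$$S(\tau)=\frac{c\tau}2,\qquad N(\tau)=\frac{\sqrt{1-|\tau|}}{2\sqrt\theta}.$$
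The maximum of $S+N$ is $\Gamma$, attained only at $\tau_*=(1-\pi/(2\theta))_+$.

2. *Many nodes.* Averaging such nodes gives output about $S\rho^2y$ on test inputs and $(S+N)\rho^2y_i$ on every training input. This is proved by leaving out batches of about $d/R$ examples, a size small enough to control their influence and large enough for uniform convergence.

3. *Every near-maximizer.* A nearly maximal margin forces most of the weight onto nodes near these optimal positions. Their displacement already accounts for the training outputs. The rest of the network is thus nearly zero on the sample, and it lies in a class small enough to be nearly zero on test inputs too.

## 3 Gradient flow with low rotation

The algorithm in this section complements the scalar flow of Telgarsky (2022): norms are frozen and directions move. Each node is a tied pair $(\sigma(z)+\sigma(-z))/2=|z|/2$, the signs $s_j$ are independent and uniform, and
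$$F(x)=\frac1{2m}\sum_js_j|v_j\cdot x|,\qquad \widehat{\mathcal R}=P_n\ln(1+e^{-yF}).$$
A *capped gradient flow* is any absolutely continuous curve of unit vectors with $v_j(0)=u_j$ and $\|v_j-u_j\|\le\rho$ such that, for almost every $t$,
$$\dot v_j=-2m(I-v_jv_j^\top)\,\partial_j\widehat{\mathcal R}-\mu_j\big((u_j\cdot v_j)v_j-u_j\big).$$
Here $(\partial_j\widehat{\mathcal R})_j$ is an element of the Clarke differential, and $\mu_j\ge0$ vanishes unless $\|v_j-u_j\|=\rho$. This is projected gradient flow, with the factor $2m$ setting the unit of time.

**Theorem 3.1.** *Suppose also that $\rho\le d^{-1/3-\varepsilon}$ and $\theta\ne\pi/2$. With probability $1-o(1)$, every capped gradient flow satisfies, for all $t\ge\ln^2d$,*
$$P_n\big|yF_t-\Gamma\rho^2\big|=o(\rho^2),\qquad \mathrm{err}(F_t)=\begin{cases}\frac12+o(1),&\theta<\pi/2,\\ o(1),&\theta>\pi/2.\end{cases}$$

The first conclusion makes the training error vanish on both sides. Below the threshold, the flow fits the sample while doing no better than chance, however long it runs.

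The mechanism is an instability. Each node first follows its noise vector to the boundary of its cap. There the constraint contracts all other displacements at rate $\|G_j\|/\rho\approx1/(2\sqrt\theta)$, while the parity expands one direction at rate $c$. Expansion wins exactly when $\theta>\pi/2$. Otherwise the test output is asymptotically a Gaussian quadratic form in the irrelevant coordinates. Appendix C has the details.

## 4 Concluding remarks and open problems

On 2-sparse parity, rotation and samples trade off according to $n\rho^2=\pi d/2$. Several questions are not settled here.

Below the threshold, Theorem 2.1 shows that test outputs are negligible compared with the training margin, but it does not determine the test error of the exact maximizer. Is that error $1/2$?

Theorem 3.1 needs $\rho\ll d^{-1/3}$ so that the initial signal $d^{-1/2}$ dominates the gradient error $\rho^{3/2}$. Does the threshold persist for larger rotations, for untied ReLUs, and when norms are trained too?

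For $k$-sparse parity with even $k\ge4$, the single-node calculation suggests a margin threshold of order $d/\rho^{2k-2}$, with pure memorization remaining locally optimal beyond it. Does gradient flow then need polynomially more samples than margin maximization?

## A Technical preliminaries

Besides sub-Gaussian concentration and the Berry–Esseen theorem, the proofs use the following standard facts. Let $\zeta_i$ be independent uniform signs, and put $\mathrm{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|P_n[\zeta f]|$.

- **Symmetrization and contraction.** The expected suprema of $|(P_n-P)f|$ and $|(P_n-P)|f||$ over $\mathcal F$ are at most $4\,\mathrm{Rad}(\mathcal F)$.
- **Hypercontractivity.** A polynomial of degree $k$ on the cube has $\|f\|_p\le p^{k/2}\|f\|_2$ for $p\ge2$.
- **Talagrand's inequality.** A convex $K$-Lipschitz function of $\zeta$ exceeds its mean by $tK$ with probability at most $Ce^{-t^2/C}$.
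- **Esseen's inequality.** An interval of length $1/\Xi$ contains a random variable $Z$ with probability at most $(C/\Xi)\int_0^\Xi|\mathbb Ee^{i\xi Z}|\,d\xi$.
- **Quadratic forms** (de Jong, 1987). If symmetric matrices $A$ have zero diagonal and $\|A\|/\|A\|_F\to0$, then $x^\top Ax$ divided by its standard deviation converges in law to a standard Gaussian.

Write $\Pi_k$ for the projection onto Fourier degree $k$ on the cube, and $Q_A(x)=c\sum_{a<b}A_{ab}x_ax_b$.

### A.1 The initialization

**Lemma A.1.** *With probability $1-o(1)$, the following hold for all $j\neq l$.*

1. *$\|u_j\|_\infty$ and $|u_j\cdot u_l|$ are $\tilde O(d^{-1/2})$.*
2. *For all probability vectors $\alpha$ and all vectors $z_j$ with $\|z_j\|\le1$,*
$$\Big\|\sum_j\alpha_ju_jz_j^\top\Big\|_F=\tilde O(\|\alpha\|+d^{-1/2}),\qquad\Big\|\sum_j\alpha_ju_ju_j^\top\Big\|=\tilde O(\|\alpha\|+d^{-1}).$$
3. *For a constant $c_0>0$ and all $\xi\in\mathbb R^2$ with $1\le\|\xi\|\le d$,*
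$$\sum_a\sin^2(\xi_1u_{ja}+\xi_2u_{la})\ge c_0\min\{\|\xi\|^2,d\}.$$

*Proof.* Write $u_j=g_j/\|g_j\|$ with $g_j$ standard Gaussian. All $\|g_j\|$ lie in $[\sqrt d/2,2\sqrt d]$ with probability $1-o(1)$. Part 1 is a union bound.

A union bound over $m^d$ subsets shows that any $d$ of the $u_j$ form a matrix of norm $\tilde O(1)$. Sort $\alpha$ in decreasing order and cut it into blocks of length $d$. A block contributes $\tilde O(1)$ times its Euclidean norm to the first sum, and $\tilde O(1)$ times its largest entry to the second. After the first block, each entry is at most $1/d$ times the mass of the preceding block. Summing gives part 2.

For fixed $\omega\in\mathbb R^2$, the variables $\sin^2(\omega_1g_{ja}+\omega_2g_{la})$ are independent over $a$. Each is at least a constant times $\min\{\|\omega\|^2,1\}$ with probability at least $1/2$. Their sum is therefore $\Omega(d\min\{\|\omega\|^2,1\})$ except with probability $e^{-\Omega(d)}$. The sum is $O(d)$-Lipschitz in $\omega$, so a $d^{-2}$-net of $\{1/(2\sqrt d)\le\|\omega\|\le2\sqrt d\}$ gives part 3. ∎

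This event is assumed from now on.

### A.2 Outputs on test inputs

Call a unit vector $v$ *near* $u_j$ if $\|v-u_j\|\le4\rho$. Such a vector has
$$\|v\|_\infty=O(\rho),\qquad\|v\|_4^4=\tilde O(1/d+\rho^4),\qquad\|v\|_6^3=\tilde O(1/d+\rho^3).$$
Let $\Xi=c_1\sqrt d/\rho$ for a small constant $c_1$, so that $1/\Xi\asymp\rho^2/R$. Split
$$\frac{|z|}2=\frac1\pi\int_0^\infty\frac{1-\cos\xi z}{\xi^2}d\xi=\varphi(z)+\psi(z),\qquad\psi(z)=-\frac1\pi\int_\Xi^\infty\frac{\cos\xi z}{\xi^2}d\xi.$$
Put $\varphi_v(x)=\varphi(v\cdot x)$ and $\psi_v(x)=\psi(v\cdot x)$. Both have only even Fourier degrees.

**Lemma A.2.** *Let $v$ be near $u_j$ and $v'$ near $u_l$, with $j\ne l$.*

1. *Every interval of length $1/\Xi$ contains $v\cdot x$ with probability $O(1/\Xi)$. Also $\|\psi_v\|_\infty=O(\rho^2/R)$ and $\|\psi_v\|_2=O(\rho^3)$.*
2. *$\|\Pi_{\le2}\varphi_v-c-Q_{vv^\top}\|_2=\tilde O(1/d+\rho^3)$, and $\|\Pi_4\varphi_v\|_2^2=c^2/24+o(1)$.*
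3. *For fixed even $k\ge2$, both $P[\varphi_v\Pi_k\varphi_{v'}]$ and $P[\varphi_v\Pi_{\ge k}\varphi_{v'}]$ are $\tilde O(\Delta^k)$, where $\Delta=|v\cdot v'|+d^{-1/2}+\rho^2=O(\rho)$.*
4. *$\frac12P[y\,\mathrm{sgn}(v\cdot x)x]=c(v_2,v_1,0,\dots,0)+\tilde O(\rho^2)$ in Euclidean norm, where $v_1,v_2$ denote coordinates of $v$.*

*Proof.* Replacing $(u_j,u_l)$ by $(v,v')$ moves the vector of sines in Lemma A.1(3) by at most $8\rho\|\xi\|$. Since $|\cos z|\le e^{-\sin^2(z)/2}$, a small enough $c_1$ gives
$$\prod_{a\notin T}|\cos(\xi_1v_a+\xi_2v'_a)|\le C\exp\big(-\min\{\|\xi\|^2,d\}/C\big)\tag{1}$$
for $\|\xi\|\le2\Xi$ and sets $T$ of bounded size.

*Part 1.* The first claim follows from (1) and Esseen's inequality. Integration by parts gives $\Xi|\psi(z)|+|\psi'(z)|\le C/(1+\Xi|z|)$, with the convention $\psi'(0)=0$. Summing over intervals yields $\|\psi_v\|_2=O(\Xi^{-3/2})$ and $P|\psi'(v\cdot x)|=\tilde O(1/\Xi)$.

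*Part 2.* For nonempty $T$ of even size, the Fourier coefficient is
$$\widehat{\varphi_v}(T)=\frac{(-1)^{|T|/2+1}}\pi\int_0^\Xi\prod_{a\in T}\sin(\xi v_a)\prod_{a\notin T}\cos(\xi v_a)\,\frac{d\xi}{\xi^2}.\tag{2}$$
For bounded $|T|$, the range $\xi>L$ contributes $d^{-\omega(1)}$ by (1). For $\xi\le L$,
$$\prod_a\cos(\xi v_a)=e^{-\xi^2/2}\big(1+O(\xi^4\|v\|_4^4)\big),\qquad\tan(\xi v_a)=\xi v_a\big(1+O(\xi^2v_a^2)\big).$$
Hence, for $|T|\in\{2,4\}$,
$$\widehat{\varphi_v}(T)=(-1)^{|T|/2+1}c\prod_{a\in T}v_a\cdot\Big(1+O\Big(\|v\|_4^4+\sum_{a\in T}v_a^2\Big)\Big)+d^{-\omega(1)}.$$
The same expansion gives $P\varphi_v=c+O(\|v\|_4^4)$. Summing squares proves part 2.

*Part 3.* Each inner product is the integral over $[0,\Xi]^2$, against $(\pi\xi_1\xi_2)^{-2}$, of the corresponding inner product for $\cos(\xi_1v\cdot x)$ and $\cos(\xi_2v'\cdot x)$.

On $[0,L]^2$, set $t_a=\tan(\xi_1v_a)\tan(\xi_2v'_a)$. The degree $k$ inner product is a product of cosines times the coefficient of $z^k$ in $\prod_a(1+zt_a)$. Both $|\sum_at_a|$ and $\|t\|$ are at most some $\lambda=\xi_1\xi_2\tilde O(\Delta)$. For complex $z$ with $|z|=1/\lambda$,
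$$\Big|\prod_a(1+zt_a)\Big|\le\exp\Big(|z|\Big|\sum_at_a\Big|+\tfrac12|z|^2\|t\|^2\Big)\le e^{3/2}.$$
By Cauchy's estimate the coefficient is at most $e^{3/2}\lambda^k$, in every degree. Since $\lambda=o(1)$, summing over degrees and integrating gives $\tilde O(\Delta^k)$.

Outside $[0,L]^2$, the full inner product $\frac12\sum_\pm\prod_a\cos(\xi_1v_a\pm\xi_2v'_a)$ and its parts of bounded degree are all $d^{-\omega(1)}$ by (1). The inner products in question are also at most $\xi_1^2\xi_2^2$, because $\|1-\cos(\xi v\cdot x)\|_2\le\xi^2$. Using the smaller bound at each point, this region contributes $d^{-\omega(1)}$.

*Part 4.* Differentiate (2) in $v$ with $T=\{1,2\}$. Up to $d^{-\omega(1)}$, the first two partial derivatives are $cv_2(1+O(\rho^2))$ and $cv_1(1+O(\rho^2))$, and the others are $O(|v_1v_2v_a|)$. The contribution of $\psi$ in a unit direction $w$ is at most $L\,P|\psi'(v\cdot x)|+d^{-\omega(1)}=\tilde O(\rho^2)$, by splitting at $|w\cdot x|=L$. ∎

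The effect of rotation on the even part of a network is described by
$$D(x)=\frac12\sum_j\alpha_js_j\big(|v_j\cdot x|-|u_j\cdot x|\big),\qquad A=\sum_j\alpha_js_j\big(v_jv_j^\top-u_ju_j^\top\big).$$

**Lemma A.3.** *If each $v_j$ is near $u_j$, then*
$$\|D-Q_A\|_2=\tilde O(\rho\|\alpha\|+1/d+\rho^3),\qquad\Big\|A-\sum_j\alpha_js_jh_jh_j^\top\Big\|_F=\tilde O(\rho\|\alpha\|+\rho^2/R).$$

*Proof.* The second bound is Lemma A.1(2). For the first, Lemma A.2(1,2) handles $\psi$ and degrees at most two. It remains to bound the squared norm of $\Pi_{\ge4}\sum_j\alpha_js_j(\varphi_{v_j}-\varphi_{u_j})$.

The diagonal terms total $O(\rho^2\|\alpha\|^2)$. By Lemma A.2(3) and then Lemma A.1(2), the other terms total
$$\tilde O\Big(d^{-2}+\rho^8+\sum_{j,l}\alpha_j\alpha_l(u_j\cdot h_l)^4\Big)=\tilde O\big(d^{-2}+\rho^8+\rho^4(\|\alpha\|+1/d)\big).$$
Finish with $\rho^4\|\alpha\|\le\rho^2\|\alpha\|^2+\rho^6$ and $1/d\le\rho^2$. ∎

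### A.3 Concentration on the sample

Let $\tilde x$ be $x$ with its first two coordinates set to zero. Fix a partition of the examples into batches $I$ with sizes between $d/R$ and $3d/R$, and define
$$G_j=\frac1{2n}\sum_iy_i\,\mathrm{sgn}(u_j\cdot x_i)\,\tilde x_i.$$
Let $G_j^I$ be the same sum restricted to $i\in I$. For any set $J$, let $X_J$ be the matrix with rows $(x_i)_{i\in J}$.

**Lemma A.4.** *With probability $1-d^{-\omega(1)}$, the following hold for all indices.*

1. *$\|X_J\|^2\le C(d+|J|\ln d)$ for every $J$. Every unit $w$ has $\sum_i(w\cdot x_i)^2\mathbf 1[|w\cdot x_i|>L]=O(d)$.*
2. *$|u_j\cdot x_i|\le L$, and for each $j$ only $\tilde O(\rho n)$ examples have $|u_j\cdot x_i|\le\rho L^2$.*
3. *$\|G_j\|^2=d/(4n)+\tilde O(\rho^3)$, and $G_j\cdot G_l=\tilde O(\rho^3)$ for $j\ne l$. Also $\|P_n[yx]\|=O(\rho)$.*
4. *$\|G_j^I\|=\tilde o(\rho^2)$. For $i\in I$,*
$$G_j^I\cdot x_i=y_i\,\mathrm{sgn}(u_j\cdot x_i)\frac d{2n}+\tilde o(\rho^2),\qquad(G_j-G_j^I)\cdot x_i=O(\rho L).$$
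5. *$\frac12P_n[y\,\mathrm{sgn}(u_j\cdot x)x]=G_j+c(u_{j2},u_{j1},0,\dots,0)+\tilde O(\rho^2)$. Both $P_n[y|u_j\cdot x|]$ and $u_j\cdot G_j$ are $\tilde o(\rho^2)$.*

*Proof.* The first claim of part 1 is the norm bound for sign matrices with a union bound over $J$. For the second, apply it to $J=\{i:|w\cdot x_i|>L\}$, noting that the sum is at least $|J|L^2$. Part 2 follows from Hoeffding's inequality, Lemma A.2(1), and a Chernoff bound.

The vectors $Y_{ji}=y_i\,\mathrm{sgn}(u_j\cdot x_i)\tilde x_i$ are independent over $i$ and $O(1)$-sub-Gaussian. Their means have norm $\tilde O(\rho^2)$ by Lemma A.2(4). A sum over a fixed set of $k\le n$ examples therefore has norm $O(\sqrt{kd})$ except with probability $e^{-d}$. The same holds for $y_ix_i$. This bounds $P_n[yx]$ and gives $\|G_j^I\|=O(\rho^2/\sqrt R)$. The rest of part 4 follows by separating the $i$th term and using the independence of $x_i$ from the others.

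For part 3, consider $\sum_iY_{ji}\cdot\sum_{i'<i}Y_{li'}$, allowing $j=l$. Its conditional means total $\tilde O(n\rho^2\sqrt{nd})$, and its martingale part is $\tilde O(n\sqrt d)$. Both are $\tilde O(n^2\rho^3)$. The diagonal terms of $G_j\cdot G_l$ equal
$$\frac{d-2}{4n}P_n[\mathrm{sgn}(u_j\cdot x)\,\mathrm{sgn}(u_l\cdot x)].$$
This average is $1$ if $j=l$. Otherwise it is $\tilde O(d^{-1/2})$, by the bivariate Berry–Esseen theorem and Hoeffding's inequality.

Part 5 follows from Lemma A.2(1,2,4), since the scalar averages involved deviate from their means by $\tilde O(n^{-1/2})$. ∎

The next lemma describes the landscape seen by one node.

**Lemma A.5.** *With probability $1-o(1)$, for all $j$ and all $v=u_j+h$ with $\|h\|\le2\rho$,*
$$\tfrac12P_n[y\,\mathrm{sgn}(v\cdot x)x]=G_j+c(v_2,v_1,0,\dots,0)+\tilde O(\rho^{3/2}),\tag{3}$$
$$\tfrac12P_n[y|v\cdot x|]=G_j\cdot h+c\,h_1h_2+\tilde o(\rho^2),\tag{4}$$
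*where subscripts on $v$ and $h$ denote coordinates. Moreover, $\mathrm{Rad}(\mathcal N_\rho)=O(\rho^2)$.*

*Let $\mathcal D_\eta$ be the class of differences $D-D'$ for networks in $\mathcal N_\rho$ with the same $\alpha,s$ and with $\sum_j\alpha_j\|v_j-v_j'\|\le\eta\rho$. Then $\mathrm{Rad}(\mathcal D_\eta)=O(\eta\rho^2)+\tilde o(\rho^2)$.*

*Proof.* The key estimate is
$$\mathbb E\sup_{j,v}\big\|P_n\big[\zeta\,(\mathrm{sgn}(v\cdot x)-\mathrm{sgn}(u_j\cdot x))\,x\big]\big\|=\tilde O(\rho^{3/2}).\tag{5}$$
Condition on a sample satisfying Lemma A.4; other samples contribute $d^{-\omega(1)}$. A sign can change only if $|u_j\cdot x_i|\le2\rho L$ or $|h\cdot x_i|>2\rho L$. So the set $J$ of changed signs has size $\tilde O(\rho n)+O(d)=\tilde O(\rho n)$.

For a fixed pattern of changes, the norm of the sum over $J$ is a convex $2\|X_J\|$-Lipschitz function of $\zeta$, with mean at most $2\sqrt{|J|d}$. Counting faces of a hyperplane arrangement shows there are at most $mn^{O(d)}$ patterns. Talagrand's inequality bounds the expected maximum by $\tilde O(\sqrt{\rho nd})$, and dividing by $n$ proves (5).

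By symmetrization, (5) also holds with $P_n[\zeta\,\cdot]$ replaced by $(P_n-P)[y\,\cdot]$. Markov's inequality, Lemma A.2(4) applied to $v/\|v\|$, and Lemma A.4(5) now give (3). Integrating along the segment from $u_j$ to $v$ gives (4).

Integrating (5) in the same way yields
$$P_n[\zeta|v\cdot x|]=P_n[\zeta|u_j\cdot x|]+h\cdot P_n[\zeta\,\mathrm{sgn}(u_j\cdot x)x]+\text{remainder},$$
where the remainder has expected supremum $\tilde O(\rho^{5/2})$. In expectation and uniformly in $j$, the vectors $P_n[\zeta\,\mathrm{sgn}(u_j\cdot x)x]$ and $P_n[\zeta x]$ have norm $O(\rho)$, and $P_n[\zeta\sigma(u_j\cdot x)]=\tilde O(n^{-1/2})$. Since $\sigma(z)=(z+|z|)/2$, both complexity bounds follow. ∎

## B Proofs for Section 2

The proof compares every near-maximizer with an explicit family. For a sign $s$, let $w_s=(1,s,0,\dots,0)/\sqrt2$. Fix a deterministic $\tau\in(-1,1)$, possibly depending on $d$, and put $\kappa=2\sqrt{\theta(1-|\tau|)}$. Given signs $s_j$ and $\varsigma_j$, define the *reference directions*
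$$h_j^\tau=(1-\sqrt\rho)\big(\varsigma_j\rho\sqrt{|\tau|}\,w_{s_j\mathrm{sgn}\,\tau}+\kappa s_jG_j\big),\qquad v_j^\tau=\frac{u_j+h_j^\tau}{\|u_j+h_j^\tau\|}.$$
The first term is absent when $\tau=0$, and negative $\tau$ corresponds to learning the wrong sign. Lemma A.4(3,5) gives
$$\|h_j^\tau\|=(1-\sqrt\rho+\tilde O(\rho))\rho,\qquad v_j^\tau-u_j=h_j^\tau+O(\rho^2).$$
In particular $\|v_j^\tau-u_j\|\le\rho$. Let $D^\tau$ be the function $D$ formed from these directions.

**Lemma B.1.** *With probability $1-o(1)$, for all choices of signs and all $\alpha$ with $\|\alpha\|\le\rho^{3/2}$,*
$$\|D^\tau-S(\tau)\rho^2y\|_2=\tilde o(\rho^2),\qquad P_n\big|D^\tau-(S(\tau)+N(\tau))\rho^2y\big|=\tilde o(\rho^2).$$
*For any fixed sequence $\eta\to0$, the same bounds hold with error $o(\rho^2)$ for the function $D$ of every network in $\mathcal N_\rho$ with $\|\alpha\|\le\rho^{3/2}$ and $\sum_j\alpha_j\|v_j-v_j^\tau\|\le\eta\rho$.*

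*Proof. Test inputs.* By Lemma A.3, $D^\tau=Q_H+\tilde o(\rho^2)$ in $L^2$, where $H=\sum_j\alpha_js_jh_j^\tau(h_j^\tau)^\top$. Expand $H$. The terms $ww^\top$ contribute $(1-\sqrt\rho)^2S(\tau)\rho^2y$ to $Q_H$. By Lemma A.4(3), the mixed terms have squared Frobenius norm $\tilde O(\rho^4\|\alpha\|^2+\rho^5)$. The terms $G_jG_j^\top$ have squared Frobenius norm $\tilde O(\rho^4\|\alpha\|^2+\rho^6)$. This proves the first bound.

*Training inputs.* Define $v_j^I$ and $D^I$ by replacing $G_j$ with $G_j-G_j^I$. These do not depend on batch $I$, and $\|v_j^I-v_j^\tau\|=\tilde o(\rho^2)$. Hence $D^I$ also satisfies the first bound.

For $i\in I$, Lemma A.4(2,4) gives
$$(v_j^\tau-v_j^I)\cdot x_i=\kappa s_jy_i\,\mathrm{sgn}(u_j\cdot x_i)\frac d{2n}+\tilde o(\rho^2).$$
Both preactivations have the sign of $u_j\cdot x_i$ unless $|u_j\cdot x_i|\le\rho L^2$. Since $\kappa d/(4n)=N(\tau)\rho^2+\tilde o(\rho^2)$,
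$$D^\tau(x_i)=D^I(x_i)+N(\tau)\rho^2y_i+\tilde o(\rho^2)+O(\rho^2)\sum_j\alpha_j\mathbf 1\big[|u_j\cdot x_i|\le\rho L^2\big].\tag{6}$$
The last term averages to $\tilde O(\rho^3)$ over $i$, by Lemma A.4(2).

Condition on the examples outside $I$, on the event that all $v_j^I$ are near $u_j$. As $\alpha$ and the signs vary, $D^I$ lies in the convex hull of $4m$ fixed $O(\rho)$-sub-Gaussian functions. By contraction, the batch average of $|D^I-S(\tau)\rho^2y|$ differs from its population value by $O(\rho\sqrt{L/|I|})=\tilde O(\rho^2/\sqrt R)$ in expected supremum. Average over batches and apply Markov's inequality. Together with (6), this proves the second bound.

*Nearby networks.* Lemma A.3 gives $\|D-D^\tau\|_2=O(\eta\rho^2)+\tilde o(\rho^2)$. Since $D-D^\tau\in\mathcal D_\eta$, Lemma A.5 and contraction give $P_n|D-D^\tau|=o(\rho^2)$ with probability $1-o(1)$. ∎

Uniform weights upgrade this average statement to one about every example.

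**Lemma B.2.** *With probability $1-o(1)$, some $f\in\mathcal N_\rho$ has*
$$\gamma(f)\ge(S(\tau)+N(\tau))\rho^2-\tilde o(\rho^2),\qquad\|f-S(\tau)\rho^2y\|_2=\tilde o(\rho^2).$$

*Proof.* Take $\alpha_j=1/m$, independent uniform signs $s_j,\varsigma_j$, and the directions $v_j^\tau$. Then
$$f-D^\tau=\frac1{2m}\sum_js_j\big(v_j^\tau\cdot x+|u_j\cdot x|\big).$$
Given the sample, the summands are independent and bounded by $2\sqrt d$. They have mean zero, because negating $(u_j,\varsigma_j)$ negates $v_j^\tau$. So with probability $1-o(1)$, $f-D^\tau$ is $\tilde O(d^{-2})$ in $L^2$ and at every training input. A Chernoff bound over the $u_j$ also makes the last term of (6) $\tilde O(\rho^3)$ for every $i$.

It remains to show that $D^I(x_i)-S(\tau)\rho^2y_i=\tilde o(\rho^2)$ for all batches $I$ and all $i\in I$. Condition on everything except batch $I$, on the event that the $v_j^I$ are near $u_j$ and $D^I$ satisfies the first bound of Lemma B.1. Replace $|z|/2$ by $\varphi(z)$, at a uniform cost $O(\rho^2/R)$.

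Fix an even $k$ with $\rho^k\le d^{-6}$. By Lemma A.2(3), the part of degree at least $k$ has second moment $\tilde O(1/m+\rho^k)=\tilde O(d^{-5})$. It therefore exceeds $1/d=\tilde o(\rho^2)$ in magnitude with probability $\tilde O(d^{-3})$. The remaining part has bounded degree and norm $\tilde o(\rho^2)$. By hypercontractivity, it is $\tilde o(\rho^2)$ except with probability $d^{-3}$. A union bound over the $n=O(d^2)$ examples finishes the proof. ∎

**Proof of Theorem 2.1.** *Part 1.* Lemma B.2 with $\tau=\tau_*$ gives the lower bound. For the upper bound, describe node $j$ by
$$p=\frac{h_j\cdot w_{s_j}}\rho,\qquad q=\frac{h_j\cdot w_{-s_j}}\rho,\qquad r=\frac{s_jh_j\cdot G_j}{\rho\|G_j\|}.\tag{7}$$
These are orthonormal coordinates of $h_j/\rho$, so $p^2+q^2+r^2\le1$. By (4),
$$\frac{s_j}2P_n[y|v_j\cdot x|]=\rho^2\Big(\frac r{2\sqrt\theta}+\frac c2(p^2-q^2)\Big)+\tilde o(\rho^2).\tag{8}$$
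The bracket is at most $\Gamma$, with equality only at $(p,q,r)=(\pm\sqrt{\tau_*},0,\sqrt{1-\tau_*})$.

Let $f$ have positive margin, and let $\bar v=\frac12\sum_j\alpha_js_jv_j$. The odd part of $f$ is $\bar v\cdot x$, so Khintchine's inequality gives $\|\bar v\|\le\sqrt2\|f\|_1$. By (8) and Lemma A.4(3),
$$P_n|f|=P_n[yf]\le\Gamma\rho^2+\tilde o(\rho^2)+O(\rho)\|\bar v\|.$$
Lemma A.5 and contraction give $\|f\|_1\le P_n|f|+\tilde O(\rho^2)$ uniformly over $\mathcal N_\rho$. Combining these three inequalities,
$$\|f\|_1+\|\bar v\|=\tilde O(\rho^2),\qquad\gamma(f)\le P_n[yf]\le\Gamma\rho^2+\tilde o(\rho^2).\tag{9}$$

*Part 2.* Let $\gamma(f)\ge(1-\eta)\gamma_\rho$. The first step is to show that $\alpha$ is spread out. Hölder's inequality and hypercontractivity with exponent $k=\ln d$ give
$$\|\Pi_4f\|_2^2=P[f\,\Pi_4f]\le\|f\|_1^{1-1/k}\|f\|_\infty^{1/k}\,k^2\,\|\Pi_4f\|_2.$$
Since $\|f\|_\infty\le\sqrt d$, (9) yields $\|\Pi_4f\|_2=\tilde O(\rho^2)$. On the other hand, Lemma A.2(1–3) gives $\|\Pi_4f\|_2^2\ge\Omega(\|\alpha\|^2)-\tilde O(\rho^4)$. Hence $\|\alpha\|=\tilde O(\rho^2)\le\rho^{3/2}$.

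Next, the linear part contributes only $\tilde O(\rho^3)$ to $P_n[yf]$, so the $\alpha$-average of the bracket in (8) is $\Gamma-o(1)$. By compactness, a bracket close to $\Gamma$ forces $(p,q,r)$ close to one of its maximizers. Those have unit norm, so the other components of $h_j/\rho$ are then small as well. By Markov's inequality, suitable signs $\varsigma_j$ satisfy
$$\sum_j\alpha_j\|v_j-v_j^{\tau_*}\|=o(\rho).$$
Lemma B.1 now gives $\|D-S(\tau_*)\rho^2y\|_2=o(\rho^2)$ and $P_n|D-\Gamma\rho^2y|=o(\rho^2)$.

Both the minimum and the average of $y_if(x_i)$ are $(\Gamma+o(1))\rho^2$, so $P_n|f-\Gamma\rho^2y|=o(\rho^2)$. Consequently the remainder
$$f-D=\bar v\cdot x+\tfrac12\sum_j\alpha_js_j|u_j\cdot x|$$
has $P_n|f-D|=o(\rho^2)$. Functions of this form with $\|\bar v\|=\tilde O(\rho^2)$ have Rademacher complexity $\tilde O(\rho^3+n^{-1/2})=\tilde o(\rho^2)$. Therefore $\|f-D\|_1=o(\rho^2)$, and
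$$\|f-S(\tau_*)\rho^2y\|_1=o(\rho^2).$$
Finally, $S(\tau_*)/\Gamma=(2\theta-\pi)_+/(2\theta+\pi)$. When this is positive, Markov's inequality gives $\mathrm{err}(f)=o(1)$.

*Part 3.* Apply Lemma B.2 with $\tau=-1/\ln d$. The margin is $(\Gamma-o(1))\rho^2$, while $f=-c\rho^2y/(2\ln d)+\tilde o(\rho^2)$ in $L^2$. Thus $yf<0$ with probability $1-o(1)$. ∎

## C Proofs for Section 3

Here $\alpha_j=1/m$ and $F=F_0+D$, where $F_0$ is the initial network. Because the signs are random, $F_0$ is $\tilde O(d^{-2})$ in $L^2$ and at all training inputs, with probability $1-o(1)$. The first lemma shows that the nodes evolve almost independently.

**Lemma C.1.** *With probability $1-o(1)$, every capped gradient flow satisfies, for all $j$ and almost all $t$,*
$$\dot h_j=s_jG_j+s_jc\,(v_{j2},v_{j1},0,\dots,0)-\mu_jh_j+\tilde O(\rho^{3/2}).$$

*Proof.* Uniformly over all positions in the caps, Lemma A.3 gives $\|D\|_2=O(\rho^2)$. Since $D\in\mathcal D_1$, also $P_n|D|=\tilde O(\rho^2)$. Pointwise, $|D|\le\rho L+T$, where
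$$T(x)=\frac1m\sum_j|h_j\cdot x|\,\mathbf 1[|h_j\cdot x|>\rho L].$$
Lemma A.4(1) and Jensen's inequality give $P_nT^2=O(\rho^4)$. Therefore
$$P_nD^2\le2\rho L\,P_n|D|+P_nT^2=\tilde O(\rho^3).$$

When no preactivation vanishes,
$$-2m\,\partial_j\widehat{\mathcal R}=\frac{s_j}2P_n\Big[\frac2{1+e^{yF}}\,y\,\mathrm{sgn}(v_j\cdot x)x\Big].$$
The fraction differs from $1$ by at most $|F|$. By Lemma A.4(1), replacing it by $1$ costs $\tilde O((P_nF^2)^{1/2})=\tilde O(\rho^{3/2})$, and then (3) applies. The resulting estimate is preserved by limits and convex combinations, so it holds for the whole Clarke differential.

This drift has norm $O(\rho)$, and its component along $v_j$ is $\tilde O(\rho^{3/2})$. On the boundary, $(u_j\cdot v_j)v_j-u_j=h_j-\rho^2v_j/2$. At almost every boundary time $h_j\cdot\dot h_j=0$, which forces $\mu_j=O(1)$. The lemma follows. ∎

**Proof of Theorem 3.1.** *One node.* Use the coordinates (7), and let $z^\perp$ be the remaining component of $z=h_j/\rho$. Put $g=1/(2\sqrt\theta)$ and $\beta=c\,(u_j\cdot w_{s_j})/\rho=\tilde O(1/R)$. By Lemma C.1,
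$$\dot p=(c-\mu)p+\beta,\qquad\dot q=-(c+\mu)q+\tilde O(1/R),\qquad\dot r=g-\mu r,\qquad\dot z^\perp=-\mu z^\perp,$$
each up to an additive error of size at most $\delta$, where $\sqrt\rho\le\delta=\tilde O(\sqrt\rho)$. The assumption $\rho\le d^{-1/3-\varepsilon}$ gives $\delta R=\tilde o(1)$. At all times, $q=\tilde O(1/R)$ and $r\ge0$.

Until the node reaches the boundary, $\mu=0$. It therefore arrives at a time $t_0=1/g+o(1)$, with $p$ and $z^\perp$ both $\tilde O(1/R)$.

Whenever $\|z\|\ge0.9$ and $\|z^\perp\|\le1/2$, the inner product of $z$ with the unconstrained drift is $cp^2+gr+\tilde o(1)=\Omega(1)$. So while $\|z^\perp\|\le1/2$, the node cannot leave the boundary, and
$$\mu=cp^2+gr+\tilde o(1)=\Omega(1).$$
This contraction in turn keeps $z^\perp=\tilde O(1/R)$. By continuity, these statements hold for all $t\ge t_0$. Thus $r=\sqrt{1-p^2}+\tilde o(1)$ and
$$\dot p=p\Big[\sqrt{1-p^2}\,\big(c\sqrt{1-p^2}-g\big)+\tilde o(1)\Big]+\beta+e(t),\qquad|e(t)|\le\delta.\tag{10}$$

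*Above the threshold.* Here $g<c$ and $1-g^2/c^2=\tau_*$. A node has $|\beta|<2\delta$ with probability $O(\delta R)$, so such nodes form a vanishing fraction.

For any other node, suppose by symmetry that $\beta\ge2\delta$. Then $\beta+e(t)\ge\delta$ and $p(t_0)=\Omega(\delta)$. The main term of the bracket in (10) is positive on $[0,\sqrt{\tau_*})$ and negative on $(\sqrt{\tau_*},1)$. Hence $p$ enters any fixed neighborhood of $\sqrt{\tau_*}$ within time $O(\ln d)$ and stays there.

It follows that $\frac1m\sum_j\|v_j-v_j^{\tau_*}\|=o(\rho)$ for all $t\ge\ln^2d$, with $\varsigma_j=\mathrm{sgn}\,\beta$. Since $S(\tau_*)>0$, Lemma B.1 gives both conclusions.

*Below the threshold.* Here $g>c$, so (10) keeps $p=\tilde O(1/R)$ forever. For every node and all $t\ge\ln^2d$,
$$h_j=2\sqrt\theta\,s_jG_j+\tilde O(d^{-1/2}).\tag{11}$$
Lemma B.1 with $\tau=0$ gives the statement about training margins. The test error requires a finer description of $F$.

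By Lemma A.4(3), applied to the Gram matrix of the $G_j$,
$$\Big\|\frac1m\sum_jG_jG_j^\top\Big\|=\tilde O(\rho^3)=O(1/d).$$
Together with (11) and Lemma A.1(2), this gives $\|A\|=\tilde O(1/d)$. Let $A^\circ$ be $A$ with its diagonal and its first two rows and columns set to zero. Each removed row has norm at most $\|A\|$, so Lemma A.3 yields
$$\|A^\circ\|=\tilde O(1/d),\qquad\|F-Q_{A^\circ}\|_2=\tilde O(1/d).\tag{12}$$

To bound $\|A^\circ\|_F$ from below, let $B$ be $P_n[y\tilde x\tilde x^\top]$ with its diagonal set to zero. The standard covariance bound gives $\|B\|=O(\rho)$. The entries $B_{ab}$ with $3\le a<b$ are pairwise independent averages of $n$ signs. By Chebyshev's inequality, $\|B\|_F^2=(1+o(1))d^2/n\asymp R^2$. Using (11) and Lemma A.1(2),
$$\langle A^\circ,B\rangle=\frac1m\sum_js_j\big(2u_j^\top Bh_j+h_j^\top Bh_j\big)=\frac{4\sqrt\theta}m\sum_ju_j^\top BG_j+\tilde O(R/d)+O(\rho^3).$$

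Given the sample, the terms $u_j^\top BG_j$ are independent and $O(\sqrt d)$. For uniform $u$, one has $\mathbb E[\mathrm{sgn}(u\cdot x)u]=(2c+o(1))x/d$. Each term therefore has mean $(c+o(1))\|B\|_F^2/d\asymp\rho^2$, and their average deviates from it by $\tilde O(d^{-2})$. Since $R/d=\rho^2/R$, this shows $\langle A^\circ,B\rangle=\Omega(\rho^2)$, and hence
$$\|A^\circ\|_F\ge\frac{\langle A^\circ,B\rangle}{\|B\|_F}=\Omega(R/d).$$

As $R\ge d^\varepsilon$, both quantities in (12) are $o(\|A^\circ\|_F)$. De Jong's theorem makes $Q_{A^\circ}/\|Q_{A^\circ}\|_2$ asymptotically standard Gaussian. So $F$ and $Q_{A^\circ}$ are nonzero and have the same sign with probability $1-o(1)$. But $Q_{A^\circ}$ does not involve $x_1$ or $x_2$, and is thus independent of $y$. Therefore $\mathrm{err}(F)=1/2+o(1)$, uniformly over $t\ge\ln^2d$. ∎
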